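# Sketching is Annealing: Global Convergence of Sketched ALS for the Canonical Polyadic Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

This work studies alternating least squares (ALS) for the rank-$R$ canonical polyadic decomposition of an $n\times n\times n$ tensor when every least squares problem is compressed to $m$ equations by a fresh Gaussian sketch. We show that this algorithm is exactly a Gibbs sampler whose inverse temperature is set by $m$. Unlike exact ALS, it is therefore a global optimizer. On every tensor of rank at most $R$, the fixed size $m=R(3n-2)$ drives the error to zero almost surely, and two fewer equations do not suffice. On noisy tensors, a fixed size of order $nR/\varepsilon$, up to logarithms, gives a $(1+\varepsilon)$-approximation of the global optimum in the long run. Sizes growing like a small multiple of $\log t$ give convergence to the global infimum, while a large multiple can fail. None of these results assumes bounded iterates or the existence of a best approximation.

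## 1. Introduction

The canonical polyadic decomposition (CPD) approximates a tensor $\mathcal X$ by $R$ rank-one terms, found by solving

$$\inf_{\mathbf A,\mathbf B,\mathbf C}\|\mathcal X-[\![\mathbf A,\mathbf B,\mathbf C]\!]\|_F^2,\qquad [\![\mathbf A,\mathbf B,\mathbf C]\!]=\sum_{r=1}^R\mathbf a_r\circ\mathbf b_r\circ\mathbf c_r .$$

This problem is NP-hard (Hillar & Lim, 2013) and has spurious local minima. Its infimum need not be attained, in which case the terms of every minimizing sequence are unbounded (de Silva & Lim, 2008). The usual method, CPD-ALS, solves for one factor matrix at a time. Sketched variants replace each linear system with a smaller random one.

Aggour et al. (2020) asked whether sketched CPD-ALS converges and how its sketch size should change over time. They pointed out that a $(1+\varepsilon)$ guarantee for each solve says little about the whole iteration. Assuming bounded iterates, and sketches accurate enough to force descent, they proved convergence to approximate critical points. They also gave experimental evidence that a static sketch size cannot suffice. Earlier, Battaglino et al. (2018) had observed that sketching makes ALS less sensitive to its starting point, and conjectured that the randomness helps it avoid local minima.

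We answer these questions for Gaussian sketches, with the global optimum as the benchmark. The contributions are as follows.

1. Proposition 1 identifies sketched CPD-ALS with the Gibbs sampler for $F^{-(m+1)/2}$, where $F$ is the objective.
2. Theorem 1 gives the exact sketch size at which the algorithm becomes globally convergent on low-rank tensors. Theorem 2 gives a global relative-error guarantee for all tensors with positive optimal error. It also shows that sketching by itself keeps the iterates bounded in probability.
3. Theorem 3 shows that $\log t$ is the critical growth rate for the sketch size. With Tikhonov regularization it gives the sharp constant.
4. Theorem 4 treats Gaussian sketches of the columns of the unfoldings. The best iterate is then globally near-optimal after a number of sweeps that does not depend on the tensor or its size.

These are convergence theorems, not polynomial running time bounds, and they do not cover sampling sketches.

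The algorithm and the results for fixed sizes appear in § 2, growing sizes in § 3, and column sketches in § 4. Related work is discussed in § 5, and § 6 concludes. Complete proofs are in the supplementary material after the references.

### 1.1. Notation

We write $\mathbf X_{(k)}$ for the mode-$k$ unfolding and $\odot$ for the Khatri-Rao product. Throughout, $\mathcal X\in\mathbb R^{n\times n\times n}$ is nonzero and $1\le R<n$. Every third-order instance can be put in this form by padding with zeros. The infimum is unchanged, because deleting the added rows of the factors never increases the objective. Set

$$p=nR,\qquad d=R(3n-2).$$

These count the unknowns in one solve and the parameters of the whole model.

As usual in CPD-ALS, columns are normalized and their scales are stored as weights. A state is

$$\theta=(\mathbf w,\mathbf A,\mathbf B,\mathbf C)\in\Theta=[0,\infty)^R\times(\mathbb S^{n-1})^{3R},$$

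and $[\![\theta]\!]=\sum_r w_r\,\mathbf a_r\circ\mathbf b_r\circ\mathbf c_r$. For $\lambda\in[0,1]$ let

$$F(\theta)=\|\mathcal X-[\![\theta]\!]\|_F^2+\lambda\|\mathbf w\|_2^2,\qquad F_*=\inf_\Theta F .$$

The main case is $\lambda=0$. A Gaussian matrix has independent standard normal entries. The letter $K$ denotes an absolute constant whose value may change between occurrences.

## 2. Gaussian Sketched CPD-ALS

Fix $\mathbf B$ and $\mathbf C$, and put $\mathbf Z=\mathbf C\odot\mathbf B$ and $\mathbf Y=\mathbf A\operatorname{diag}(\mathbf w)$. Then $F=\|\varphi(\mathbf Y)\|_2^2$ for the affine map

$$\varphi(\mathbf Y)=\big(\operatorname{vec}(\mathbf X_{(1)}-\mathbf Y\mathbf Z^\top),\ \sqrt\lambda\operatorname{vec}\mathbf Y\big).$$

Algorithm 1 applies sketch-and-solve to this problem. It has no restarts or acceptance test. When $\lambda=0$, the normalization has no effect on the sequence of fitted tensors.

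> **Algorithm 1** GAUSSIAN SKETCHED CPD-ALS
>
> **Inputs:** $\mathcal X$, $\lambda$, a start $\theta_0$, sketch sizes $m_t\ge p$.
>
> For sweeps $t=1,2,\dots$:
>
> 1. Draw a Gaussian matrix $\mathbf S$ with $m_t$ rows, and set $\mathbf Y\leftarrow\operatorname{argmin}\|\mathbf S\varphi(\mathbf Y)\|_2$.
> 2. Write $\mathbf Y=\mathbf A\operatorname{diag}(\mathbf w)$, where $\mathbf A$ has unit columns.
> 3. Update $(\mathbf w,\mathbf B)$ and then $(\mathbf w,\mathbf C)$ in the same way, with fresh sketches. Call the result $\theta_t$.

A start is *admissible* if $\mathbf C_0\odot\mathbf B_0$ has full column rank and the first least squares problem has nonzero residual. Almost every start is admissible. Theorems 1–3 hold for **every** admissible start.

Let $\sigma$ be the uniform probability measure on $\mathbb S^{n-1}$. Define measures on $\Theta$ by

$$d\nu=\prod_{r=1}^R n w_r^{n-1}\,dw_r\,d\sigma(\mathbf a_r)\,d\sigma(\mathbf b_r)\,d\sigma(\mathbf c_r),\qquad d\mu_\beta=F^{-\beta}d\nu .$$

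We always associate with the sketch size $m$ the inverse temperature $\beta=(m+1)/2$.

**Proposition 1 (Gibbs Structure)** *An update of size $m$ resamples its block, $(\mathbf w,\mathbf A)$, $(\mathbf w,\mathbf B)$ or $(\mathbf w,\mathbf C)$, from the conditional law of $\mu_\beta$ given the other two factors. If $\mathbf Y^*$ is the exact least squares solution, the sketched solution is distributed as*

$$\mathbf Y^*+\frac{\|\varphi(\mathbf Y^*)\|_2}{\chi_{m-p+1}}\,\mathbf G\,(\mathbf Z^\top\mathbf Z+\lambda\mathbf I)^{-1/2},\tag{1}$$

*where $\mathbf G$ is an $n\times R$ Gaussian matrix independent of the chi variable. For $t\ge1$, the law of $\theta_t$ has an almost everywhere positive density with respect to $\nu$.*

The Student law (1) for a single solve is due to Ahfock et al. (2021). The new observation is that its density is a power of the objective, so the three updates are conditionals of one measure. Formula (1) also shows that an update can be simulated at the cost of an exact ALS update, without forming $\mathbf S$.

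### 2.1. Convergence with a Fixed Sketch Size

The sublevel sets of $F$ can be unbounded, since large terms may cancel. The main geometric step, Lemma 1, shows that they nevertheless have finite $\nu$-measure. As a result, $\mu_\beta$ can have infinite mass only near $F=0$. When it does, the iterates are drawn there.

**Theorem 1 (Exact Decomposition)** *Let $\lambda=0$ and $m_t=m$.*

*(a) Suppose $\mathcal X$ has rank at most $R$. If $m\ge d$, then $F(\theta_t)\to0$ almost surely. If $m=d-1$, then $F(\theta_t)\to0$ in probability.*

*(b) Suppose $\mathcal X$ has an $R$-term decomposition whose three factor matrices have full column rank. If $p\le m\le d-2$, then $F(\theta_t)$ converges in distribution to an almost surely positive random variable.*

*(c) If only $F_*=0$ is assumed, then $F(\theta_t)\to0$ in probability for every sufficiently large $m$.*

The threshold depends only on the number of parameters, and not on conditioning or on spurious minima. The next result covers all remaining tensors.

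**Theorem 2 (Global Relative Error)** *Let $F_*>0$ and $m_t=m$. Then $\mu_\beta$ is finite, and the law of $\theta_t$ converges in total variation to $\pi=\mu_\beta/\mu_\beta(\Theta)$. For every $\theta^\circ\in\Theta$ and $\varepsilon\in(0,1]$,*

$$\pi\{F\ge(1+\varepsilon)F(\theta^\circ)\}\le\Big(\frac{K\kappa}{\varepsilon}\Big)^{4p}e^{-m\varepsilon/6},\qquad \kappa=R+\frac{\|\mathbf w^\circ\|_1}{\sqrt{F(\theta^\circ)}} .$$

Take $\theta^\circ$ optimal or nearly so. With $m=O(\varepsilon^{-1}(p\log(2\kappa/\varepsilon)+\log(1/\delta)))$, each sufficiently late iterate is within a factor $1+\varepsilon$ of $F(\theta^\circ)$ with probability $1-\delta$.

This size is optimal up to the logarithms. By (1), the objective after any update is

$$\|\varphi(\mathbf Y^*)\|_2^2\,\big(1+\chi_p^2/\chi^2_{m-p+1}\big),\tag{2}$$

so even one solve needs $m=\Omega(p/\varepsilon)$. Theorem 2 also implies that the weights are bounded in probability, uniformly in $t$, even if $\mathcal X$ has no best rank-$R$ approximation.

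## 3. Sketch Size Selection

When $F_*>0$, equation (2) shows that convergence to $F_*$ requires $m_t\to\infty$, as the experiments of Aggour et al. (2020) suggested. We now ask how fast the size may grow. A Gaussian sketch remains random at every size, so we place no upper limit on $m_t$.

Define the *depth* $D$ as the infimum of the numbers $D'\ge0$ with the following property: for every $\theta$ and every $\eta>0$, some continuous path leads from $\theta$ to $\{F<e^\eta F_*\}$ inside $\{F\le e^{D'}F(\theta)\}$. The depth is positive whenever $F$ has a strict local minimizer that is not global. Also put

$$U_0=\log\frac{\|\mathcal X\|_F^2}{F_*},\qquad \bar D=\Big(1+\frac n{n-R}\Big)U_0 .$$

Shrinking $\mathbf w$ to zero, moving the columns, and growing $\mathbf w$ again shows that $D\le U_0$.

**Theorem 3 (Critical Growth Rate)** *Let $F_*>0$. Let $m_t\to\infty$ be deterministic and nondecreasing, and put $\alpha=\liminf_t m_t/\log t$.*

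*(a) If $\alpha<2/\bar D$, then $F(\theta_t)\to F_*$ in probability.*

*(b) If $D>0$ and $\alpha>2/D$, then $\liminf_t F(\theta_t)>F_*$ with positive probability.*

*(c) If $\lambda>0$, the conclusion of (a) holds whenever $\alpha<2/D$, where $2/0=\infty$.*

Part (a) includes unregularized problems whose infimum is approached only at infinity. For example, if $R\le n/2$ and the optimal relative residual is $\epsilon_*=\sqrt{F_*}/\|\mathcal X\|_F$, any $\alpha<1/(3\log(1/\epsilon_*))$ is safe. Part (b) shows that making the solves accurate too quickly destroys global convergence.

## 4. Column Sketches

Most sketched CPD algorithms share one sketch among all rows of an unfolding. The corresponding Gaussian update, for $\lambda>0$, is

$$\mathbf Y\leftarrow\operatorname{argmin}\big\|\big([\mathbf X_{(1)},\,\mathbf 0]-\mathbf Y[\mathbf Z^\top,\sqrt\lambda\,\mathbf I]\big)\mathbf S\big\|_F,\tag{3}$$

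where $\mathbf S$ is Gaussian with $s\ge R$ columns. Proposition 1 does not apply to (3). However, the sketching error now lies along the fibers of $\mathcal X$, which makes its exploration independent of the dimension.

**Theorem 4 (Dimension-Free Escape)** *For $\lambda\in(0,1]$, $s\ge R$ and $\varepsilon\in(0,1]$ there is $q=q(R,s,\lambda,\varepsilon)>0$ with the following property. For every $n$, every $\mathcal X$ and every current state, one sweep of (3) ends, with probability at least $q$, at a state satisfying*

$$\|\mathcal X-[\![\theta]\!]\|_F^2\le\inf_{\operatorname{rank}\mathcal T\le R}\|\mathcal X-\mathcal T\|_F^2+\varepsilon\|\mathcal X\|_F^2 .$$

*Hence one of the first $\lceil q^{-1}\log(1/\delta)\rceil$ iterates satisfies this bound with probability at least $1-\delta$.*

## 5. Related Work

Most analyses of sketched CPD-ALS bound the error of one solve (Cheng et al., 2016; Larsen & Kolda, 2022; Malik, 2022; Fakih et al., 2026). The closest work is that of Aggour et al. (2020), who analyze the whole iteration with column sketches and a proximal term. Their result allows many kinds of sketch and has a polynomial rate, but it is conditional and concerns critical points. Wang et al. (2015) run ALS on structured sketches of the entire tensor.

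Other guarantees for ALS and its variants are local (Uschmajew, 2012), require nearly orthogonal factors (Sharan & Valiant, 2017; Hu et al., 2025), or use many more than $R$ terms (Arvanitakis et al., 2025). Chandrasekher et al. (2022) analyze alternating minimization with fresh Gaussian samples for rank-one matrices. Song et al. (2019) obtain global relative error by a different algorithm, based on polynomial system solving, and we do not improve their running time. To our knowledge, Theorems 1–3 are the first to show that the iterates of an ALS method approach the global optimum on arbitrary tensors without restarts or extra terms.

Logarithmic cooling goes back to Geman & Geman (1984), and the critical depth to Hajek (1988). Our proof of Theorem 3 adapts the path arguments of Holley & Stroock (1988) and the entropy method of Miclo (1992). Those results assume a finite state space or a confining potential, and unregularized CPD has neither. Gibbs samplers are also used by design in Bayesian tensor factorization (Xiong et al., 2010), where proper priors supply the confinement.

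## 6. Conclusions & Future Work

For Gaussian sketched CPD-ALS, choosing the sketch size is choosing a temperature. A static size suffices for exact decomposition and for global approximation to a prescribed accuracy. Exact optimization of a noisy tensor requires a growing size, and the critical growth rate is logarithmic.

Two questions remain open. The first is whether $2/D$ is also the sharp constant when $\lambda=0$. The second is which minima the last iterate selects under column sampling, where we know of no invariant measure shared by the three updates.

# Supplementary Material

## A. The Gibbs Measure

### A.1. Proof of Proposition 1

Suppose $\mathbf Z$ has full column rank and $\varphi(\mathbf Y^*)\ne0$. Use the affine coordinate

$$\mathbf u=\operatorname{vec}\big((\mathbf Y-\mathbf Y^*)(\mathbf Z^\top\mathbf Z+\lambda\mathbf I)^{1/2}\big)/\|\varphi(\mathbf Y^*)\|_2\in\mathbb R^p .$$

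Then $F=\|\varphi(\mathbf Y^*)\|_2^2(1+\|\mathbf u\|^2)$.

The optimal residual is orthogonal to the range of the linear part of $\varphi$. So the sketched problem is $\min\|\mathbf M\mathbf u-\mathbf g\|$, with independent Gaussian $\mathbf M\in\mathbb R^{m\times p}$ and $\mathbf g\in\mathbb R^m$. Given $\mathbf M$, its solution is $N(0,(\mathbf M^\top\mathbf M)^{-1})$. Its density is therefore proportional to

$$\mathbb E\big[\det(\mathbf M^\top\mathbf M)^{1/2}e^{-\|\mathbf M\mathbf u\|^2/2}\big].$$

By rotation invariance, take $\mathbf u$ along the first axis. Rescale the first column of $\mathbf M$ by $(1+\|\mathbf u\|^2)^{-1/2}$. The Jacobian contributes $m$ powers of this factor and the determinant contributes one. The density is thus proportional to $(1+\|\mathbf u\|^2)^{-(m+1)/2}$, and hence to $F^{-\beta}$. This is the density of a Gaussian vector divided by an independent $\chi_{m-p+1}$, which proves (1).

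In polar coordinates, Lebesgue measure in $\mathbf Y$ is proportional to $\prod_r nw_r^{n-1}dw_r\,d\sigma(\mathbf a_r)$. The radial factor is the same in all three modes, so each update is a conditional of $\mu_\beta$.

A factor with a density almost surely has full column rank, and then so does its Khatri-Rao product with any matrix of unit columns. Since $R<n$, its span almost surely fails to contain the column space of the corresponding unfolding. The next problem therefore has full rank and nonzero residual, and the argument repeats. The same reasoning shows that almost every start is admissible. Finally, a sweep redraws every coordinate from positive conditional densities. ∎

### A.2. Volume of Sublevel Sets

Let $\Delta=\det(\mathbf Z^\top\mathbf Z)^{1/2}$. Expectations of functions of $(\mathbf B,\mathbf C)$ refer to independent uniform columns.

**Lemma 1** *Let $m\ge p$ and $u>0$.*

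*(a) $\mathbb E\Delta^{-s}<\infty$ for $0<s<2n-R$, and $\mathbb E\Delta^{-n}\le K^p$.*

*(b) For fixed $(\mathbf B,\mathbf C)$, the $\nu$-integral of $F^{-\beta}\mathbf 1_{\{F\ge u\}}$ over $(\mathbf w,\mathbf A)$ is at most $(p+1)\Delta^{-n}u^{p/2-\beta}$. Hence $\mu_\beta\{F\ge u\}\le K^pu^{p/2-\beta}$.*

*(c) If $F(\theta^\circ)\le u$, $\varepsilon\in(0,1]$ and $\kappa=R+\|\mathbf w^\circ\|_1/\sqrt u$, then*

$$\nu\{F\le(1+\varepsilon/4)u\}\ge u^{p/2}\big(\varepsilon/(K\kappa)\big)^{4p}.$$

*Proof.* We use two standard facts for $\rho\le1$. A spherical cap of Euclidean radius $\rho$ has $\sigma$-measure between $(\rho/K)^{n-1}$ and $(K\rho)^{n-1}$. The unit sphere of a $k$-dimensional space has a $\rho$-net with at most $K^k\rho^{1-k}$ points.

(a) Fix a subspace $V\subset\mathbb R^{n^2}$ of dimension $1\le k\le R-1$. If $\operatorname{dist}(\mathbf c\otimes\mathbf b,V)\le\rho<1$, then $\mathbf c\otimes\mathbf b$ is within $3\rho$ of a point in a $\rho$-net of the unit sphere of $V$.

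Two products near the same net point satisfy $\langle\mathbf b,\mathbf b'\rangle\langle\mathbf c,\mathbf c'\rangle\ge1-18\rho^2$. Their factors therefore agree to within $6\rho$, up to sign. Each net point accounts for probability at most $K^n\rho^{2n-2}$, and so

$$\Pr\{\operatorname{dist}(\mathbf c\otimes\mathbf b,V)\le\rho\}\le K^n\rho^{2n-R}.$$

Integration gives

$$\mathbb E\operatorname{dist}(\mathbf c\otimes\mathbf b,V)^{-s}\le1+\frac{K^ns}{2n-R-s}.$$

This bound is uniform in $V$, and is trivial for $V=0$. Now $\Delta$ is the product of the distances from each column of $\mathbf Z$ to the span of the preceding columns. Integrate out the columns from last to first. For $s=n$, use $n-R\ge1$.

(b) The set $\{\mathbf Y:F\le v\}$ lies in the ellipsoid $\|(\mathbf Y-\mathbf Y^*)\mathbf Z^\top\|_F^2\le v$. Our normalization gives measure one to the product of $R$ unit balls, which contains the unit Frobenius ball. So the ellipsoid has measure at most $\Delta^{-n}v^{p/2}$. The integral is at most

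$$\int_u^\infty\beta v^{-\beta-1}\Delta^{-n}v^{p/2}\,dv=\frac{m+1}{m+1-p}\,\Delta^{-n}u^{p/2-\beta}.$$

The fraction is at most $p+1$. The second claim follows from (a).

(c) Let $\rho=\varepsilon/(30\kappa)$. Increase each weight of $\theta^\circ$ by at most $\rho\sqrt u$, and move each unit vector by at most $\rho$. Then $\sqrt F$ changes by at most

$$\sum_r(2\rho\sqrt u+3\rho w_r^\circ)\le\varepsilon\sqrt u/10,$$

so $F\le(1+\varepsilon/4)u$. These states have measure at least $(\rho\sqrt u)^p(\rho/K)^{3p}$. ∎

### A.3. Projections and Boxes

Fix $\beta$. Norms and inner products of functions are those of $L^2(\mu_\beta)$. The measure $\mu_\beta$ is $\sigma$-finite and equivalent to $\nu$, but may be infinite.

Let $P_k$ average a function over the $k$-th block, using the conditional law of $\mu_\beta$. It is an orthogonal projection in $L^2$ and a positive contraction in $L^1$ and $L^\infty$. A sweep maps a density $h$ with respect to $\mu_\beta$ to $P_3P_2P_1h$. Its transition operator on functions is $P=P_1P_2P_3$.

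Put $\mathcal E(f)=\sum_k\|f-P_kf\|^2$. If $f_0=f$ and $f_1,f_2,f_3$ lie in the ranges of the three projections, in any order, then

$$\mathcal E(f)\le\sum_{j=1}^3\|f-f_j\|^2\le6\sum_{j=1}^3\|f_j-f_{j-1}\|^2.\tag{4}$$

Applying this to successive projections and using Pythagoras gives

$$\mathcal E(f)\le6(\|f\|^2-\|Pf\|^2)\le12\langle f,f-Pf\rangle.\tag{5}$$

A *box* is a bounded set $Q=Q_{\mathbf w}\times Q_{\mathbf A}\times Q_{\mathbf B}\times Q_{\mathbf C}$ with $\nu(Q)>0$. Write $f_Q$ for the $\nu$-average of $f$ on $Q$.

**Lemma 2** *For $f\in L^2(\mu_\beta)$ and boxes $Q,Q'$ with $\nu(Q\cap Q')>0$,*

$$\int_Q(f-f_Q)^2d\nu\le(\sup_QF)^\beta\,\mathcal E(f),\qquad |f_Q-f_{Q'}|^2\le\frac{4(\sup_{Q\cup Q'}F)^\beta}{\nu(Q\cap Q')}\,\mathcal E(f).$$

*Proof.* Under normalized $\nu|_Q$, the three groups $(\mathbf w,\mathbf A)$, $\mathbf B$ and $\mathbf C$ are independent. The Efron–Stein inequality states that $\operatorname{Var}f\le\sum_k\mathbb E(f-g_k)^2$ whenever $g_k$ does not depend on group $k$. Take $g_k=P_kf$, and use $\nu\le(\sup_QF)^\beta\mu_\beta$ on $Q$.

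For the second bound, integrate $|f_Q-f_{Q'}|^2\le2(f-f_Q)^2+2(f-f_{Q'})^2$ over $Q\cap Q'$. ∎

## B. Fixed Sketch Sizes

**Lemma 3** *Let $m_t=m$. If $\mu_\beta$ is finite, the law of $\theta_t$ tends to $\mu_\beta/\mu_\beta(\Theta)$ in total variation. Otherwise $F(\theta_t)\to0$ in probability.*

*Proof.* Powers of a finite product of orthogonal projections converge strongly to the projection onto the intersection of their ranges (Halperin, 1962). By Lemma 2, a function in this intersection is constant on every box, and hence constant.

Let $h\in L^2$ be a probability density and put $h_t=(P_3P_2P_1)^th$. If $\mu_\beta$ is finite, then $h_t\to1/\mu_\beta(\Theta)$ in $L^2$, and so in $L^1$. If it is infinite, then $\|h_t\|\to0$. Lemma 1(b) then gives, for every $u>0$,

$$\int_{\{F\ge u\}}h_t\,d\mu_\beta\le\|h_t\|\,\mu_\beta\{F\ge u\}^{1/2}\to0 .$$

Both conclusions extend to all probability densities by $L^1$ approximation. In particular they hold for the density of $\theta_1$. ∎

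### B.1. Proof of Theorem 1

In this subsection $\beta$ is fixed, and implicit constants may depend on it and on $\mathcal X$ and $R$.

**Part (a), convergence in probability.** By splitting a term if necessary, choose a zero $\theta^*$ of $F$ whose weights are all positive. For large $j$, let $Q_j$ be the box of radius $2^{-j}$ around $\theta^*$. Then

$$\nu(Q_j)\asymp2^{-jd},\qquad\sup_{Q_j}F\lesssim4^{-j}.$$

If $m\ge d-1$, then $2\beta\ge d$, so $\mu_\beta(Q_j)$ stays bounded away from zero. The $Q_j$ decrease to a null set, so $\mu_\beta$ is infinite. Lemma 3 applies.

**Part (a), almost sure convergence.** Let $m\ge d$, so that $2\beta-d\ge1$. For $f\in L^2$, Lemma 2 and Cauchy–Schwarz give

$$|f_{Q_j}-f_{Q_{j+1}}|^2\lesssim2^{-j}\mathcal E(f),\qquad |f_{Q_j}|^2\lesssim2^{-j}\|f\|^2\to0 .$$

Let $Q=\{\|\mathbf w\|_\infty\le L\}$, with $L$ large enough that $Q$ contains the $Q_j$. Telescoping from $Q$ through the $Q_j$ gives

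$$|f_Q|\le c_L\,\mathcal E(f)^{1/2}\tag{6}$$

for a constant $c_L$ independent of $f$.

Put $h=F^\beta\mathbf 1_Q/\nu(Q)$. This function lies in $L^1\cap L^2$, and $\langle f,h\rangle=f_Q$. For $g=\sum_{t<T}P^th$, inequalities (5) and (6) give

$$g_Q^2\le12c_L^2\langle g,h-P^Th\rangle\le12c_L^2\,g_Q .$$

So $g_Q$ is bounded uniformly in $T$. It follows that $0<\sum_{t\ge0}P^th<\infty$ almost everywhere on $Q$.

We now use Hopf's decomposition (Krengel, 1985, § 3.1). For a positive contraction $P$ of $L^1$ of a $\sigma$-finite measure, it splits the space into two parts such that, for every nonnegative $f\in L^1$:

- $\sum_tP^tf\in\{0,\infty\}$ almost everywhere on the first part;
- $\sum_tP^tf<\infty$ almost everywhere on the second part.

Since $L$ was arbitrary, the first part is null. By Lemma 1(b), $\mathbf 1_{\{F\ge u\}}\in L^1$ for every $u>0$. Hence the expected number of visits to $\{F\ge u\}$, given $\theta_1$, is almost surely finite. Taking $u=1,\frac12,\frac13,\dots$ proves the claim.

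**Part (b).** We first show that an error of norm $\epsilon$, for small $\epsilon$, forces the fitted terms to lie within $O(\epsilon)$ of the true terms, in some order. This is the usual stability argument for Jennrich's algorithm.

Changing bases in the three modes affects only constants, so assume $\mathcal X=\sum_{r\le R}\mathbf e_r\circ\mathbf e_r\circ\mathbf e_r$. Let $\mathcal T=[\![\mathbf Y,\mathbf B,\mathbf C]\!]=\mathcal X+O(\epsilon)$, and let a prime denote the top $R$ rows of a matrix. The matrix

$$\mathbf M(\mathbf v)=\mathbf Y\operatorname{diag}(\mathbf C^\top\mathbf v)\mathbf B'^\top$$

depends linearly on $\mathcal T$. Put $\mathbf M_1=\mathbf M(1,\dots,1)$ and $\mathbf M_2=\mathbf M(1,2,\dots,n)$. Then $\mathbf M_1'=\mathbf I+O(\epsilon)$, so $\mathbf Y'$ is invertible, and

$$\mathbf Y\mathbf Y'^{-1}=\mathbf M_1\mathbf M_1'^{-1}=[\mathbf I,\mathbf 0]^\top+O(\epsilon).$$

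Moreover, $\mathbf Y'$ diagonalizes $\mathbf M_2'\mathbf M_1'^{-1}=\operatorname{diag}(1,\dots,R)+O(\epsilon)$. After reordering, the spectral projectors of this matrix are

$$\mathbf E_r=\mathbf Y'\mathbf e_r\mathbf e_r^\top\mathbf Y'^{-1}=\mathbf e_r\mathbf e_r^\top+O(\epsilon).$$

Applying $\mathbf Y\mathbf Y'^{-1}\mathbf E_r[\mathbf I,\mathbf 0]$ to the first mode of $\mathcal T$ extracts its $r$-th term. That term is therefore $\mathbf e_r\circ\mathbf e_r\circ\mathbf e_r+O(\epsilon)$, as claimed.

Thus, for small $u$, the set $\{F\le u\}$ lies within $O(\sqrt u)$ of finitely many points, which differ by signs and ordering. Its $\nu$-measure is $O(u^{d/2})$. Since $2\beta<d$, the function $F^{-\beta}$ is integrable on it. Lemma 1(b) handles the complement. So $\mu_\beta$ is finite and gives no mass to $\{F=0\}$, and Lemma 3 applies.

**Part (c).** The function $u\mapsto\inf\{\|\mathbf w\|_1:F\le u\}$ is finite and semialgebraic on $(0,\infty)$. A semialgebraic function of one variable grows at most polynomially at infinity (Bochnak et al., 1998, § 2.6), so this one is bounded by a power of $1/u$ near zero.

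Lemma 1(c) now gives $\nu\{F\le2u\}\ge u^b$ for some $b$ and all small $u$. If $\beta>b$, then $\mu_\beta(\Theta)\ge2^{-\beta}u^{b-\beta}\to\infty$ as $u\to0$. Lemma 3 applies. ∎

### B.2. Proof of Theorem 2

Lemma 1(b) with $u=F_*$ shows that $\mu_\beta$ is finite, and Lemma 3 gives convergence. With $u=F(\theta^\circ)$, parts (b) and (c) of Lemma 1 give

$$\pi\{F\ge(1+\varepsilon)u\}\le\frac{K^p\,((1+\varepsilon)u)^{p/2-\beta}}{((1+\varepsilon/4)u)^{-\beta}\,u^{p/2}\,(\varepsilon/(K\kappa))^{4p}} .$$

The powers of $u$ cancel. The bound follows from $\log\frac{1+\varepsilon}{1+\varepsilon/4}\ge3\varepsilon/8$ and $\beta\ge m/2$. ∎

## C. Growing Sketch Sizes

Rescale $\mathcal X$ so that $F_*=1$, and put $U=\log F\ge0$. In this section the constants hidden by $\lesssim$ do not depend on $\beta$, on the time, or on the test function $f$.

*Stage $m$* is the finite, possibly empty, set of sweeps with $m_t=m$. We regard the size as increasing one unit at a time. To *discard* an event means to restrict the measure on trajectories to its complement, without renormalizing.

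A finite measure $\xi$ has *level $\ell$* at size $m$ if $\xi\le e^{\beta\ell}\mu_\beta$. Updates of size $m$ preserve this property. By Lemma 1(b), it implies

$$\xi\{U\ge\ell+s\}\le K^pe^{p(\ell+s)/2}e^{-\beta s}.\tag{7}$$

### C.1. Two Lemmas

The first lemma says that a low level, once reached, persists under every nondecreasing schedule.

**Lemma 4** *Fix $\ell\ge0$ and $\zeta>0$, and let $m$ be sufficiently large. Start the chain during stage $m$ from a measure of level $\ell$. After discarding total mass at most $\zeta$, the remaining measure has level $\ell+\zeta$ after every later update.*

*Proof.* Suppose the level at the end of stage $j$ is $\ell_j$. Discard $\{U>\ell_j+j^{-1/2}\}$. On the remaining set, with $\beta=(j+1)/2$,

$$\beta(\ell_j-U)\le(\beta+\tfrac12)(\ell_j-U)+\tfrac12j^{-1/2}.$$

So the level at size $j+1$ is $\ell_{j+1}=\ell_j+j^{-1/2}/(j+2)$. These increments are summable. By (7), the discarded masses are $\lesssim e^{-\sqrt j/2}$, which is also summable. Both sums over $j\ge m$ tend to zero as $m\to\infty$. ∎

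The second lemma controls the time needed to reach a low level.

**Lemma 5** *Let $\Gamma=\bar D$, or let $\lambda>0$ and $\Gamma=D$. Fix $\Gamma'>\Gamma$ and a sufficiently small $\eta>0$. For all large $\beta$ there is a set $\Omega$ with $\mu_\beta(\Omega^c)\lesssim e^{-\beta(U_0+3\eta)}$ such that every $f\ge0$ with $\|f\|\le1$ satisfies*

$$\int_{\Omega\cap\{f>e^{\beta\eta}\}}f^2\,d\mu_\beta\lesssim e^{\beta\Gamma'}\mathcal E(f).$$

*Proof.* It suffices to cover $\Omega$ by a bounded number of sets $V$, each with a number $0\le c_V\lesssim e^{\beta\eta/2}$ such that

$$\int_V(f-c_V)^2d\mu_\beta\lesssim e^{\beta\Gamma'}\mathcal E(f).\tag{8}$$

Indeed, for large $\beta$, the inequality $f>e^{\beta\eta}$ implies $f^2\le4(f-c_V)^2$.

*The case $\Gamma=\bar D$.* Put

$$\gamma=n-R-\eta,\qquad\delta=e^{-\beta(U_0+3\eta)/\gamma},\qquad\Omega=\{\Delta\ge\delta\}.$$

Parts (a) and (b) of Lemma 1, with $u=1$, give

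$$\mu_\beta(\Omega^c)\le(p+1)\,\delta^\gamma\,\mathbb E\Delta^{-n-\gamma}\lesssim\delta^\gamma .$$

Choose $\rho>0$ so that $U\le U_0+\eta$ on the box $Q=\{\|\mathbf w\|_\infty\le\rho\}$. This box places no restriction on $(\mathbf B,\mathbf C)$, and $P_1f$ depends only on $(\mathbf B,\mathbf C)$. By Lemma 2 and the triangle inequality,

$$\nu(Q)\,\mathbb E(P_1f-f_Q)^2=\int_Q(P_1f-f_Q)^2d\nu\le4e^{\beta(U_0+\eta)}\mathcal E(f).$$

On $\Omega$, the $(\mathbf B,\mathbf C)$-marginal of $\mu_\beta$ has density at most $(p+1)\delta^{-n}$. Since also $\|f-P_1f\|^2\le\mathcal E(f)$, we get

$$\int_\Omega(f-f_Q)^2d\mu_\beta\lesssim\delta^{-n}e^{\beta(U_0+\eta)}\mathcal E(f)\le e^{\beta\Gamma'}\mathcal E(f)$$

when $\eta$ is small.

Replacing $f_Q$ by the $\mu_\beta$-average $c_\Omega$ of $f$ on $\Omega$ can only decrease the left side. Finally,

$$\mu_\beta(\Omega)\ge e^{-\beta\eta}\nu\{U<\eta\}-\mu_\beta(\Omega^c)\gtrsim e^{-\beta\eta},$$

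so $c_\Omega\le\mu_\beta(\Omega)^{-1/2}\lesssim e^{\beta\eta/2}$. This proves (8) with $V=\Omega$.

*The case $\lambda>0$ and $\Gamma=D$.* The set $\Omega=\{U\le U_0+3\eta\}$ is compact, and Lemma 1(b) bounds the measure of its complement.

Each $\theta\in\Omega$ is joined to $\{U<\eta\}$ by a path in the open set $\{U<U(\theta)+D+\eta\}$. Along this path choose a finite chain of open boxes $Q_1,\dots,Q_J$ in that open set, with $\theta\in Q_1$ and consecutive boxes intersecting. We may arrange that $U>U(\theta)-\eta$ on $Q_1$ and $U<\eta$ on $Q_J$. The chain does not depend on $\beta$. Lemma 2 gives

$$\int_{Q_1}(f-f_{Q_J})^2d\mu_\beta\lesssim e^{-\beta(U(\theta)-\eta)}e^{\beta(U(\theta)+D+\eta)}\mathcal E(f)=e^{\beta(D+2\eta)}\mathcal E(f).$$

Also $f_{Q_J}^2\le e^{\beta\eta}/\nu(Q_J)$. Finitely many of the boxes $Q_1$ cover $\Omega$, which proves (8). ∎

### C.2. Proof of Theorem 3(a) and (c)

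Take $\Gamma=\bar D$ for (a) and $\Gamma=D$ for (c). Choose $c>\alpha$ and $\Gamma',\Gamma''$ with $\Gamma<\Gamma'<\Gamma''<2/c$. Fix small $\eta,\zeta>0$.

**Step 1: infinitely many stages are long.** For infinitely many $t$ we have $t\ge e^{m_t/c}$. For each such $t$, some size $m\le m_t$ is used in at least $t/m_t$ sweeps. When $t$ is large, this number exceeds $e^{(m_t+1)\Gamma''/2}$. Each stage is finite, so there are arbitrarily large $m$ whose stage has at least $e^{\beta\Gamma''}$ sweeps. Call these stages *long*.

**Step 2: late stages begin at a bounded level.** An exact solve has objective at most $\|\mathcal X\|_F^2$. By (2) and Markov's inequality for the second moment, a nonempty stage $j$ ends in $\{U>U_0+\eta\}$ with probability $O(j^{-2})$. Discard all these events from some late nonempty stage $j_0$ onward, losing mass at most $\zeta/2$.

By truncating the density at the end of stage $j_0$, we lose at most a further $\zeta/2$ and make it bounded. Updates preserve the bound on the density with respect to the current $\mu_\beta$. Each unit increase in size multiplies that bound by at most $e^{(U_0+\eta)/2}$. Hence every sufficiently late stage begins at level $U_0+2\eta$.

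**Step 3: a long stage lowers the level.** During a late long stage, let $h$ be the density of the remaining mass. Put $H(h)=\int h\log h\,d\mu_\beta$. Since $\mu_\beta(\Theta)\le K^p$,

$$-K^p\le H(h)\le\beta(U_0+2\eta).$$

The function $P_kh$ does not depend on block $k$. Together with the inequality $x\log(x/y)\ge(\sqrt x-\sqrt y)^2+x-y$, this gives

$$H(h)-H(P_kh)=\int h\log\frac h{P_kh}\,d\mu_\beta\ge\big\|\sqrt h-\sqrt{P_kh}\big\|^2 .$$

Sum over the stage and apply (4) to the square roots. Some sweep then begins with $\mathcal E(\sqrt h)\lesssim\beta e^{-\beta\Gamma''}$. At that time, Lemma 5 with $f=\sqrt h$ yields

$$\int_{\{h>e^{2\beta\eta}\}}h\,d\mu_\beta\lesssim\beta e^{-\beta(\Gamma''-\Gamma')}+e^{\beta(U_0+2\eta)}e^{-\beta(U_0+3\eta)} .$$

The right side tends to zero. So in a sufficiently late long stage, discarding mass at most $\zeta$ leaves a measure of level $2\eta$.

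**Step 4: the level stays low.** By Lemma 4, after a further loss of at most $\zeta$ the level is $2\eta+\zeta$ at all later times. By (7),

$$\limsup_t\Pr\{U(\theta_t)\ge3\eta+\zeta\}\le3\zeta .$$

Since $\eta$ and $\zeta$ can be arbitrarily small, $U(\theta_t)\to0$ in probability. ∎

### C.3. Proof of Theorem 3(b)

Choose $0<D'<D''<D$ with $\alpha D'>2$. By the definition of $D$, there are $\bar\theta$ and $\eta>0$ such that no path joins $\bar\theta$ to $\{U<\eta\}$ inside

$$V=\{U\le U(\bar\theta)+D''\}.$$

Put $\zeta=(D''-D')/2$ and $\ell=U(\bar\theta)+\zeta$. Let $Q$ be a path-connected open box around $\bar\theta$ on which $U\le\ell$. The measure $\nu|_Q$ has level $\ell$ at every size.

Start the chain from $\nu|_Q$ at a late time $t_0$. By Lemma 4, after discarding mass at most $\nu(Q)/3$ the level remains $\ell+\zeta$. By (7), the remaining mass that lies outside $V$ after some update is

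$$\lesssim\sum_{t>t_0}e^{-m_tD'/2}.$$

The series converges because $\alpha D'>2$. For large $t_0$, a set of trajectories of positive mass therefore stays in $V$ after every update.

Such a trajectory stays in one path component of $V$. Indeed, $F$ is convex on the segment between the old and new values of $\mathbf Y$. Almost surely no column vanishes on this segment, since $n\ge2$. The segment thus defines a continuous path in $V$. It follows that these trajectories satisfy $U\ge\eta$ forever.

By Proposition 1, the actual law of $\theta_{t_0}$ has a positive density almost everywhere on $Q$. The same event therefore has positive probability for Algorithm 1. ∎

## D. Proof of Theorem 4

Normalize $\|\mathcal X\|_F=1$.

**Step 1: every bounded target can be hit.** Let $\mathbf Y^\circ=\mathbf X_{(1)}\mathbf V$ with $\|\mathbf V\|_F\le L$, and let $\zeta>0$. We claim that (3) gives $\|\mathbf Y-\mathbf Y^\circ\|_F\le\zeta$ with probability bounded below by a positive function of $R,s,\lambda,L,\zeta$ alone.

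Write $\tilde{\mathbf X}=[\mathbf X_{(1)},\mathbf 0]$ and $\tilde{\mathbf Z}^\top=[\mathbf Z^\top,\sqrt\lambda\,\mathbf I]$. Set

$$\mathbf H=\tilde{\mathbf Z}^\top\mathbf S\mathbf S^\top\tilde{\mathbf Z},\qquad\mathbf W=\mathbf S\mathbf S^\top\tilde{\mathbf Z}\mathbf H^{-1},\qquad\mathbf W^\circ=\begin{bmatrix}\mathbf V\\ \lambda^{-1/2}(\mathbf I-\mathbf Z^\top\mathbf V)\end{bmatrix}.$$

Then $\mathbf Y=\tilde{\mathbf X}\mathbf W$, $\mathbf Y^\circ=\tilde{\mathbf X}\mathbf W^\circ$, and $\tilde{\mathbf Z}^\top\mathbf W=\tilde{\mathbf Z}^\top\mathbf W^\circ=\mathbf I$. Also $\|\mathbf W^\circ\|_F\le L+\sqrt{R/\lambda}\,(1+L)$.

Let $\boldsymbol\Pi$ project onto the orthogonal complement of the range of $\tilde{\mathbf Z}$. The matrix $\boldsymbol\Pi\mathbf S$ is independent of $\tilde{\mathbf Z}^\top\mathbf S$. Conditionally on the latter, $\mathbf Y-\mathbf Y^\circ$ is distributed as

$$\tilde{\mathbf X}\boldsymbol\Pi(\mathbf G-\mathbf W^\circ\mathbf H^{1/2})\mathbf H^{-1/2},$$

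where $\mathbf G$ is Gaussian.

Put $b=2R/(\lambda\zeta^2)$. The compression of $\mathbf S\mathbf S^\top$ to the range of $\tilde{\mathbf Z}$ is an $R\times R$ Wishart matrix with $s$ degrees of freedom. Its spectrum lies in $[b,2b]$ with a positive probability depending only on $R,s,b$. On that event,

$$b\lambda\,\mathbf I\preceq\mathbf H\preceq2b(R+1)\mathbf I .$$

Hence $\mathbb E_{\mathbf G}\|\tilde{\mathbf X}\boldsymbol\Pi\mathbf G\mathbf H^{-1/2}\|_F^2\le\zeta^2/2$. By Markov's inequality, the symmetric set $\{\mathbf G:\|\tilde{\mathbf X}\boldsymbol\Pi\mathbf G\mathbf H^{-1/2}\|_F\le\zeta\}$ has Gaussian measure at least $1/2$.

Translating a symmetric set by $\mathbf x$ multiplies its Gaussian measure by at least $e^{-\|\mathbf x\|^2/2}$, as one sees by averaging the density ratio over $\pm\mathbf G$. Here $\|\mathbf x\|^2\le2b(R+1)\|\mathbf W^\circ\|_F^2$, which proves the claim.

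**Step 2: some bounded target is nearly optimal.** Choose a tensor of rank at most $R$ whose squared error is within $\varepsilon/4$ of the infimum. Rescaling it optimally, we may assume that its norm is at most one.

Up to orthogonal changes of basis, this tensor lies in $\mathbb R^{R\times R\times R}$. In that space, the tensors of rank at most $R$ and norm at most one form a totally bounded set. Fix a finite $\varepsilon/16$-net inside this set, and an $R$-term decomposition of each net point. Passing to the nearest net point gives a tensor $\mathcal T$ with norm at most one, excess error at most $\varepsilon/2$, and weights bounded by some $\omega=\omega(R,\varepsilon)$.

In each mode $k$, project $\mathcal T$ onto the left singular vectors of $\mathbf X_{(k)}$ with singular value at least $\tau=\varepsilon/(24\sqrt R)$. No projection increases the norm. Each changes the inner product with $\mathcal X$ by at most $\tau\sqrt R$, because the unfolding being projected has nuclear norm at most $\sqrt R$. The squared error therefore rises by at most $6\tau\sqrt R=\varepsilon/4$.

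Write the result as $[\![\mathbf A^\circ,\mathbf B^\circ,\mathbf C^\circ]\!]$, with all columns in the retained subspaces. For a nonzero term, take $\mathbf a_r^\circ$ and $\mathbf b_r^\circ$ to be unit vectors, so that $\|\mathbf c_r^\circ\|\le\omega$. For a vanishing term, take all three columns to be zero. Each of the three matrices has the form $\mathbf X_{(k)}\mathbf V$ with

$$\|\mathbf V\|_F\le L=\sqrt R\,(1+\omega)/\tau .$$

**Step 3: one sweep.** The bound of Step 1 holds from every state. Apply it to the three successive updates, with targets $\mathbf A^\circ$, $\mathbf B^\circ$ and $\mathbf C^\circ$. If all three succeed, then after normalization

$$\big\|[\![\theta]\!]-[\![\mathbf A^\circ,\mathbf B^\circ,\mathbf C^\circ]\!]\big\|_F\le R(1+4\omega)\zeta .$$

Choose $\zeta$ so that this equals $\varepsilon/20$. The squared error then rises by at most a further $\varepsilon/4$, for a total excess of at most $\varepsilon$. The probability of success is bounded below in terms of $R,s,\lambda,\varepsilon$ only. The last assertion of the theorem follows from the Markov property. ∎
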